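# Exact activation conditions for the composite extragradient implicit rule in $q$-uniformly smooth Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fix $q\in(1,2]$ and consider a Banach space that is uniformly convex and $q$-uniformly smooth. In such a space Ceng and Shang solved a hierarchical variational inequality constrained by a system of variational inequalities, a variational inclusion and countably many fixed point equations. Their implicit rule eventually uses each constraint at every step, with a weight bounded below. We allow the constraints to be used in any order, with weights that may be zero or tend to zero. The viscosity coefficients tend to zero and have divergent sum, the perturbation is of smaller order, and the relaxation parameters and step sizes stay away from their upper limits.

We prove strong convergence under an explicit condition on the weights that involves the space only through $q$. When the weight of the implicit step is bounded below, the condition is also necessary for convergence in all such spaces and for all schedules with prescribed lower bounds on the weights. For the viscosity coefficients $1/(n+2)$, waiting times $o(n^{1-1/q})$ are admissible, while waiting times $O(n^{1-1/q})$ can fail in a renorming of $\ell^2$. In every $\ell^p$, $1<p<\infty$, the threshold is $\sqrt n$. For the original schedule we obtain a different necessary and sufficient condition, valid in every uniformly convex space with a uniformly Gâteaux differentiable norm.

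**MSC:** 47H06; 47H09; 47J25; 46B20

**Keywords:** Implicit viscosity rule; System of variational inequalities; Variational inclusions; $W$-mappings; Waiting times; Uniform smoothness

## 1 Introduction

In this paper $X$ is a real smooth Banach space, $C\subset X$ is nonempty, closed and convex, and $J:X\to X^*$ is the duality mapping, determined by $\langle x,Jx\rangle=\|x\|^2=\|Jx\|^2$. A convex feasibility problem asks for a point common to a family of convex sets. When the family is large, an algorithm can visit only a few sets at each step, and one needs to know how rarely a set may be visited.

We study this question for three kinds of constraints. Given $A_1,A_2:C\to X$ and $\mu_1,\mu_2>0$, the first requires $x\in C$ to satisfy, for some $y\in C$,

$$
\begin{cases}
\langle x-y+\mu_1A_1y,\,J(z-x)\rangle\ge0,&\forall z\in C,\\
\langle y-x+\mu_2A_2x,\,J(z-y)\rangle\ge0,&\forall z\in C.
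\end{cases}\tag{1.1}
$$

This system originates in [1, 2]. The second constraint is an inclusion $0\in Ax+Bx$ for accretive operators. The third consists of the equations $x=S_kx$, $k\ge0$, for nonexpansive mappings $S_k:C\to C$. If $\Omega$ is the common solution set and $f:C\to C$ is a contraction, the hierarchical problem is to find

$$
x^*\in\Omega\quad\text{with}\quad\langle x^*-f(x^*),J(x^*-\omega)\rangle\le0,\quad\forall\omega\in\Omega.\tag{1.2}
$$

Ceng and Shang [3, Theorem 3.1] solved (1.2) in uniformly convex, $q$-uniformly smooth spaces by a composite implicit rule; see [4] for a variant. They require the parameters to vary slowly, and each constraint to act at every late step with a weight bounded below.

Slow variation is known to be unnecessary for related schemes. Aoyama and Toyoda [5] removed it in uniformly convex spaces with a uniformly Gâteaux differentiable norm, and Sulaver [6] removed it for $W$-mappings with step-dependent weights in Hilbert spaces. Their theorems for countable families keep a lower bound on the weight of each constraint. In Hilbert spaces, [7] permits vanishing weights that dominate the viscosity coefficients outside sets of finite total viscosity weight, and bounded waiting times are treated in [8] and the papers cited there. For products of firmly nonexpansive mappings without a viscosity term, Tseng [9] allowed growing waiting times.

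We determine how the admissible schedules depend on the smoothness of the space. Under the standing assumptions (H1)–(H3) of Section 3, we prove the following.

- In a uniformly convex, $q$-uniformly smooth space, the rule converges whenever the weights of each constraint satisfy an interval condition $(C_s)$ with $s=q/(q-1)$. The modulus of convexity plays no role. In $L^p$, $1<p<\infty$, one can take $s=2$ (Theorem 3.1).
- Suppose that the weight of the implicit step is bounded below. Then no lower bound on the weights that violates $(C_s)$ guarantees convergence for all schedules. This holds with $s=q/(q-1)$ in a uniformly convex, $q$-uniformly smooth space $X_q$ constructed below, and with $s=2$ in every $\ell^p$, $1<p<\infty$ (Theorem 3.2).
- For the schedule of [3], convergence for all data is equivalent to a condition on the weight of the implicit step that does not depend on the space (Theorem 3.3).

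The convergence proof bounds the length of a piece of the orbit by the decrease of the squared distance to a solution, as in [9], but measures that length in the dual space. The counterexamples carry a functional along the dual sphere by many almost lossless steps, a device familiar from divergent products of projections [10, 11]. To reach the exponent $q/(q-1)$, we build a planar norm with singular curvature and iterate it in the manner of Kalton [12].

## 2 Preliminaries

We write $\mathrm{Id}$ for the identity mapping. The letters $c$ and $M$ denote positive constants that may change from line to line.

The space $X$ is $q$-uniformly smooth if $\|x+h\|+\|x-h\|\le2+M\|h\|^q$ whenever $\|x\|=1$. Its norm is then uniformly Gâteaux differentiable. For every uniformly Gâteaux differentiable norm, $J$ is uniformly norm-to-weak\* continuous on bounded sets. Put

$$
D(y,x)=\|y\|^2-\|x\|^2-2\langle y-x,Jx\rangle,\qquad d(y,x)=\|y\|-\frac{\langle y,Jx\rangle}{\|x\|}\quad(x\ne0).
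$$

Then $0\le d(y,x)\le2\|y-x\|$ and

$$
D(y,x)=(\|y\|-\|x\|)^2+2\|x\|\,d(y,x).\tag{2.1}
$$

Since $d(x+h,x)+d(x-h,x)=\|x+h\|+\|x-h\|-2\|x\|$, the space is $q$-uniformly smooth exactly when

$$
d(y,x)\le M\|x\|^{1-q}\|y-x\|^q\qquad(x\ne0).\tag{2.2}
$$

For $z=\theta x+(1-\theta)y$ we have the identity

$$
\theta\|x\|^2+(1-\theta)\|y\|^2-\|z\|^2=\theta D(x,z)+(1-\theta)D(y,z).\tag{2.3}
$$

An operator $B$ is accretive if $\langle u-v,J(x-y)\rangle\ge0$ for $u\in Bx$, $v\in By$. It is $m$-accretive if, in addition, $\mathrm{Id}+\lambda B$ is onto for all $\lambda>0$. Its resolvents $(\mathrm{Id}+\lambda B)^{-1}$ are then nonexpansive. For such $B$ with domain in $C$ and for $A:C\to X$, set

$$
T_\lambda=(\mathrm{Id}+\lambda B)^{-1}(\mathrm{Id}-\lambda A)\quad(\lambda>0),\qquad T_0=\mathrm{Id}.
$$

A retraction $Q$ is sunny and nonexpansive if and only if $\langle u-Qu,J(z-Qu)\rangle\le0$ for all $u$ in its domain and all $z$ in its range. Hence, if $\Pi_C$ is such a retraction of $X$ onto $C$, the points $x$ in (1.1) are the fixed points of

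$$
G=\Pi_C(\mathrm{Id}-\mu_1A_1)\Pi_C(\mathrm{Id}-\mu_2A_2);
$$

see [3, Lemmas 2.2 and 2.6].

A finite list of indices $i_0,\dots,i_m$ and weights $\zeta_0,\dots,\zeta_m\in[0,1]$ generate the nonexpansive $W$-mapping [13]

$$
U_{m+1}=\mathrm{Id},\qquad U_j=\zeta_jS_{i_j}U_{j+1}+(1-\zeta_j)\mathrm{Id},\qquad W=U_0.\tag{2.4}
$$

With $\pi_j=\zeta_0\cdots\zeta_j$ and $\zeta_{m+1}=0$, the *share* of $S_k$ in $W$ is

$$
\max\{\pi_j(1-\zeta_0)(1-\zeta_j)(1-\zeta_{j+1}):i_j=k\}.
$$

The share is $0$ if $k$ is not in the list.

**Lemma 2.1** ([14]) *Let $X$ be uniformly convex and $R>0$. There is a continuous, strictly increasing, convex function $\psi$ on $[0,\infty)$ with $\psi(0)=0$ such that*

$$
\|\theta x+(1-\theta)y\|^2\le\theta\|x\|^2+(1-\theta)\|y\|^2-\theta(1-\theta)\psi(\|x-y\|)
$$

*for $\|x\|,\|y\|\le R$ and $\theta\in[0,1]$.*

Differentiation at an endpoint of $[0,1]$ gives, on the same ball,

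$$
\psi(\|y-x\|)\le D(y,x)\le D(y,x)+D(x,y)=2\langle y-x,Jy-Jx\rangle.\tag{2.5}
$$

We say that $X$ *has exponent* $s\ge2$ if, for $\Lambda=J$ or for $\Lambda=\mathrm{Id}$,

$$
D(y,x)\ge c\|\Lambda y-\Lambda x\|^s\tag{2.6}
$$

on the unit ball. By homogeneity, (2.6) then holds on every ball with another constant. The next lemma is a form of the classical duality between smoothness and convexity.

**Lemma 2.2** *A $q$-uniformly smooth space has exponent $s=q/(q-1)$. Every $L^p$ with $1<p<\infty$ has exponent $2$.*

*Proof* By (2.1) and (2.2), there is $M\ge2$ with $D(y-h,y)\le M\|h\|^q$ for $\|y\|,\|h\|\le1$. For $x,y$ in the unit ball,

$$
0\le D(y-h,x)=D(y,x)+D(y-h,y)-2\langle h,Jy-Jx\rangle.
$$

By reflexivity, choose $h$ with $\|h\|=(\|Jy-Jx\|/M)^{s-1}\le1$ and $\langle h,Jy-Jx\rangle=\|h\|\|Jy-Jx\|$. This gives $D(y,x)\ge M^{1-s}\|Jy-Jx\|^s$.

For $p\ge2$, the space $L^p$ is $2$-uniformly smooth. For $p\le2$, it satisfies $D(y,x)\ge(p-1)\|y-x\|^2$; see [14]. □

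**Lemma 2.3** ([15, 16]; see [5, Lemma 2.3]) *Let $X$ be uniformly convex with a uniformly Gâteaux differentiable norm, and let $T:C\to C$ be nonexpansive with a fixed point. There is a unique sunny nonexpansive retraction $Q$ of $C$ onto $\operatorname{Fix}T$. For $u\in C$, the solutions of $z_t=tu+(1-t)Tz_t$ converge to $Qu$ as $t\downarrow0$.*

We need a variant of a standard consequence of this result; compare [5, Lemma 2.2].

**Lemma 2.4** *In the setting of Lemma 2.3, let $u\in C$, let $C_0\subset C$ be bounded, and let $\varepsilon>0$. There are $z\in C$ and $\eta>0$ such that every $x\in C_0$ with $\|x-Tz\|\le\|x-z\|+\eta$ satisfies*

$$
\langle u-Qu,J(x-Qu)\rangle\le\varepsilon\qquad\text{and}\qquad\|x-Qu\|\le\|x-u\|+\varepsilon.
$$

*In particular, both inequalities hold if $x\in C_0$ and $\|x-Tx\|\le\eta$.*

*Proof* As $t\downarrow0$, $\langle u-z_t,J(x-z_t)\rangle$ tends to $\langle u-Qu,J(x-Qu)\rangle$ uniformly on $C_0$. Moreover,

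$$
\frac{2t}{1-t}\langle u-z_t,J(x-z_t)\rangle=2\langle z_t-Tz_t,J(x-z_t)\rangle\le\|x-Tz_t\|^2-\|x-z_t\|^2.
$$

Take $z=z_t$ with $t$ small, and then take $\eta$ small. This gives the first inequality with $\min\{\varepsilon,\varepsilon^2/2\}$ on the right. The second follows from $\|x-Qu\|^2\le\|x-u\|^2+2\langle u-Qu,J(x-Qu)\rangle$. Finally, $\|x-Tz\|\le\|x-Tx\|+\|x-z\|$. □

**Lemma 2.5** ([17, Lemma 3]) *Let $X$ be strictly convex, and let $P_1,P_2,\dots:C\to C$ be nonexpansive with a common fixed point. Then $\sum_k2^{-k}P_k$ is nonexpansive, and its fixed point set is $\bigcap_k\operatorname{Fix}P_k$.*

**Lemma 2.6** (cf. [18]) *If $0<\lambda\le\lambda'$, then $\operatorname{Fix}T_\lambda=(A+B)^{-1}0$ and $\|x-T_\lambda x\|\le2\|x-T_{\lambda'}x\|$ for $x\in C$.*

*Proof* The first assertion is immediate. Put $v=T_\lambda x$ and $v'=T_{\lambda'}x$. Accretivity of $B$ gives $\langle(x-v)/\lambda-(x-v')/\lambda',J(v-v')\rangle\ge0$. Hence $\|v-v'\|\le(1-\lambda/\lambda')\|x-v'\|$. □

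We now formulate the activation condition. An *interval* is a nonempty finite set $I$ of consecutive nonnegative integers. We write $|I|$ for its cardinality and $w(I)=\sum_{n\in I}w_n$ for any sequence $w$.

Fix $\alpha_n\in(0,1]$ with $\alpha_n\to0$ and $\sum\alpha_n=\infty$. Split the nonnegative integers into consecutive intervals $K_1,K_2,\dots$ with $1\le\alpha(K_i)<2$. A set $Z$ is *negligible* if $\alpha(Z\cap K_i)\to0$. Finite sets and finite unions of negligible sets are negligible.

For $\{w_n\}\subset[0,1]$ and $\varepsilon>0$, let $Z_\varepsilon$ be the set of integers that belong to no interval $I$ with

$$
\alpha(I)\le\varepsilon\min\{w(I),|I|^{1-s}\}.\tag{2.7}
$$

We say that $w$ satisfies **condition $(C_s)$** if $Z_\varepsilon$ is negligible for every $\varepsilon>0$. An interval that satisfies (2.7) and contains a large integer consists of large integers. Thus $(C_s)$ passes from $w$ to $w'$ whenever $w_n'\ge cw_n$ for all large $n$.

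The next lemma extends the argument of [7, Lemma 2.2] from sets of finite weight to negligible sets.

**Lemma 2.7** *Let $u_n\ge0$ satisfy $u_{n+1}\le(1-a_n)u_n+a_ng_n$, where $c\alpha_n\le a_n\le M\alpha_n$ and $\{g_n\}$ is bounded above. If $\{n:g_n>\varepsilon\}$ is negligible for every $\varepsilon>0$, then $u_n\to0$.*

*Proof* Put $Z=\{n:g_n>\varepsilon\}$ and $u_n'=\max\{u_n-\varepsilon,0\}$. For large $n$ we have $u_{n+1}'\le(1-a_n)u_n'+M\alpha_n1_Z(n)$. With $k_i=\min K_i$, this gives $u'_{k_{i+1}}\le e^{-c}u'_{k_i}+o(1)$ and $\max_{K_i}u_n'\le u'_{k_i}+o(1)$. Hence $u_n'\to0$. □

The remaining lemmas are used only for necessity.

**Lemma 2.8** *For $s>2$ there is a probability measure $\nu$ on $[0,1]$, without atoms, such that:*

(i) *$\nu(\Delta)\ge c|\Delta|^{s-1}$ for every segment $\Delta\subset[0,1]$, where $|\Delta|$ is its length;*

(ii) *for $0<\tau\le1$, at most $M\tau^{-1/s}$ dyadic segments satisfy $|\Delta|\nu(\Delta)>\tau$.*

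*Proof* Fix an integer $a\ge2s$. Let $\nu_0$ be the distribution of $\sum_{j\ge1}\epsilon_j2^{-aj}$, where the $\epsilon_j\in\{0,1\}$ are independent fair digits. It has no atoms and charges at most $2^{i/a}$ dyadic segments of length $2^{-i}$. Let $\nu_k$ be the sum of the $2^k$ affine copies of $\nu_0$ on the dyadic segments of length $2^{-k}$, each of mass one. Since $s>2$, the measure $\sum_{k\ge0}2^{-k(s-1)}\nu_k$ is finite. Let $\nu$ be its normalization.

Property (i) is clear for dyadic segments, and every segment contains a dyadic segment of at least a quarter of its length.

Let $\Delta$ be dyadic of length $2^{-m}$. Then $\nu_j(\Delta)\le1$ for $j\le m$, and $\nu_j(\Delta)=2^{j-m}$ for $j\ge m$. If $k\le m$ is the least index with $\nu_k(\Delta)>0$, it follows that $\nu(\Delta)\le M_02^{-k(s-1)}$, where $M_0$ depends only on $s$. Thus $|\Delta|\nu(\Delta)>M_02^{-ns}$ forces $k<n$ and $m-k<(n-k)s$. The number of such segments is at most

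$$
\sum_{k<n}\ \sum_{0\le i<(n-k)s}2^k2^{i/a}\le M\sum_{k<n}2^k2^{(n-k)/2}\le M2^n.
$$

This proves (ii). □

Let $N$ be a norm on $\mathbb R^2$ with $N(r,t)=N(|r|,|t|)$ and $N(1,0)=1$. Such a norm is nondecreasing in $|r|$ and $|t|$. Following [12], for a finitely supported sequence $x=(x(0),x(1),\dots)$ define

$$
\|x\|_{(0)}=|x(0)|,\qquad\|x\|_{(m)}=N(\|x\|_{(m-1)},x(m)),\qquad\|x\|=\lim_m\|x\|_{(m)}.
$$

Let $X(N)$ be the completion, with coordinate vectors $e_0,e_1,\dots$. The planar $\ell^p$ norm gives $X(N)=\ell^p$. We put $X_2=\ell^2$.

For $1<q<2$, take $s=q/(q-1)$ and the measure $\nu$ of Lemma 2.8. The inverse $\chi$ of $t\mapsto\nu([0,t])$ is a homeomorphism of $[0,1]$. By Lemma 2.8(i), it is $(q-1)$-Hölder with some constant $H\ge1$. Fix $\varepsilon>0$ with $4H\varepsilon^{2-q}\le1$, so that $\varepsilon\le1/4$, and put $\varepsilon'=\varepsilon/\sqrt{1+\varepsilon^2}$. Let $\varphi$ be the even $C^1$ function given by

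$$
\varphi(r)=\sqrt{1+r^2}\quad(r\ge\varepsilon),\qquad\varphi'(r)=\varepsilon'\chi(r/\varepsilon)\quad(0\le r\le\varepsilon).\tag{2.8}
$$

It is strictly convex, and $(1+\varepsilon^2)^{-1}\le\varphi^2\le1+\varepsilon^2$ on $[-\varepsilon,\varepsilon]$.

Set $N_q(r,t)=|t|\varphi(r/|t|)$ and $N_q(r,0)=|r|$. This function is convex on each of the half-planes $\pm t>0$ and is Euclidean on $\{|r|\ge\varepsilon|t|\}$. It is therefore a norm. It is smooth and strictly convex, and $\nabla(N_q^2)$ is $(q-1)$-Hölder on bounded sets. We put $X_q=X(N_q)$.

**Lemma 2.9** *For $1<q<2$, the space $X_q$ is isomorphic to $\ell^2$, $q$-uniformly smooth and uniformly convex.*

*Proof* Write $N=N_q$. Since $|N(r,t)^2-r^2-t^2|\le2\varepsilon^2t^2$, summation gives $\big|\|x\|^2-\|x\|_2^2\big|\le2\varepsilon^2\|x\|_2^2$. This proves the isomorphism. We also have

$$
\partial_1N(r,t)\le\tfrac12\big(r/N(r,t)\big)^{q-1}\qquad\text{if }0<r\le2\varepsilon N(r,t).\tag{2.9}
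$$

Indeed, let $N(r,t)=1$. In the Euclidean region, $\partial_1N=r\le(2\varepsilon)^{2-q}r^{q-1}$. Elsewhere $|t|\ge1/2$, and $\partial_1N=\varphi'(r/|t|)\le\varepsilon H(2r/\varepsilon)^{q-1}$. Both bounds are at most $2H\varepsilon^{2-q}r^{q-1}$.

By density, it suffices to treat finitely supported vectors. On each finite-dimensional coordinate subspace the norm is differentiable away from $0$, by the chain rule and $\partial_1N(0,t)=0$. Thus $D$ and $d$ are defined there.

Call $m\ge1$ *exceptional* for $x$ if $\|x\|_{(m-1)}<\varepsilon|x(m)|$. In that case $\|x\|_{(m-1)}\le\varepsilon\|x\|_{(m)}$. If neither $x$ nor $y$ has an exceptional index, then $D(y,x)=\|y-x\|_2^2$. Otherwise let $m$ be the last index that is exceptional for one of them. Split $x=(x',x(m),x'')$ at $m$, put $\mathbf x=(\|x'\|,x(m))$, and do the same for $y$. The chain rule gives

$$
D(y,x)=\|y''-x''\|_2^2+D_N(\mathbf y,\mathbf x)+2N(\mathbf x)\,\partial_1N(\mathbf x)\,d(y',x').\tag{2.10}
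$$

Here $D_N$ is the function $D$ of the plane $(\mathbb R^2,N)$, and the last term is $0$ if $x'=0$. All three terms are nonnegative.

*Smoothness.* Let $\|x\|=1$ and $h=\|y-x\|$. For $h\le1$, both $\|y-x\|_2^2$ and the sum of the first two terms in (2.10) are at most $M_1h^q$, with $M_1$ independent of the supports. We prove (2.2) with the constant $M_2=\max\{2,M_1,8/\varepsilon\}$ by induction on the last index in the supports of $x$ and $y$.

If $h\ge1$, then $d(y,x)\le2h\le M_2h^q$. Let $h<1$. By (2.1), $2d(y,x)\le D(y,x)$, so it suffices to bound the last term in (2.10) by $M_2h^q$. Put $a=N(\mathbf x)\le1$ and $r=\|x'\|$; we may assume $r>0$.

If $a\le2h/\varepsilon$, that term is at most $4ah\le8h^2/\varepsilon$. If $a>2h/\varepsilon$, the choice of $m$ gives $r\le\varepsilon(a+h)+h\le2\varepsilon a$. By (2.9) and the induction hypothesis, the term is then at most

$$
a(r/a)^{q-1}M_2r^{1-q}h^q=M_2a^{2-q}h^q\le M_2h^q.
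$$

*Convexity.* Let $\sigma\le2$ be the supremum of $\limsup\|y^k-x^k\|$ over all sequences of finitely supported vectors in the unit ball with $D(y^k,x^k)\to0$. We show that $\sigma\le\sigma/2$. Take such sequences, pass to a subsequence that realizes the upper limit, and omit the index $k$. If infinitely many pairs have no exceptional index, the limit is $0$. So assume that (2.10) applies.

Then $y''-x''\to0$. By strict convexity of $N$ and compactness, $\mathbf y-\mathbf x\to0$. In particular, eventually $\|x'\|,\|y'\|\le1/2$. We may assume that $\mathbf x$ converges.

If $\|x'\|\to0$, then $y'-x'\to0$. Otherwise the coefficient of $d(y',x')$ in (2.10) has a positive limit. Hence $d(y',x')\to0$, and (2.1) gives $D(y',x')\to0$. By homogeneity, $\limsup\|y'-x'\|\le\sigma/2$. In both cases $\limsup\|y-x\|\le\sigma/2$. Therefore $\sigma=0$.

For unit vectors $x,y$ with midpoint $z$, (2.3) gives $D(x,z)+D(y,z)=2-2\|z\|^2$. Thus $\sigma=0$ implies uniform convexity. □

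Let $N^*$ be the dual norm of $N$, and let $\kappa\ge2$ be an integer. For $N^*$-unit vectors $v,v'$, put

$$
\operatorname{cost}(v,v')=N^*\big(v'+\kappa(v-v')\big)-1.
$$

The function $t\mapsto N^*(v'+t(v-v'))$ is convex and equals $1$ at $0$ and $1$. It is therefore nondecreasing and at least $1$ on $[1,\infty)$.

**Lemma 2.10** *Let $N$ be the planar $\ell^p$ norm with $1<p<\infty$ and $s=2$, or let $N=N_q$ with $1<q<2$ and $s=q/(q-1)$. Given $\kappa$, there are $M>0$ and $N^*$-unit vectors $v^-,v^+$, with first coordinates $0$ and $\xi^+>0$, such that the following holds. For every $\ell\ge1$, each of $v^-,v^+$ can be joined to the other by a chain $v^0,\dots,v^\ell$ of unit vectors with nonnegative first coordinates and*

$$
\sum_{j=1}^{\ell}\operatorname{cost}(v^{j-1},v^j)\le M\ell^{1-s}.
$$

*Proof* Let $\varphi=N(\cdot,1)$, and let $\Phi$ be its convex conjugate, so that $\Phi'=(\varphi')^{-1}$ on $(-1,1)$. For $\xi=\varphi'(r)$, the vector $v(\xi)=(\xi,-\Phi(\xi))=\nabla N(r,1)$ has dual norm one.

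The vectors $v(\xi)+\kappa(v(\xi+h)-v(\xi))$ and $v(\xi+\kappa h)$ have the same first coordinate. Applying the mean value theorem to their second coordinates gives

$$
\operatorname{cost}(v(\xi+h),v(\xi))\le M|h|\,|\Phi'(\xi+\kappa h)-\Phi'(\xi)|.
$$

Put $v^-=v(0)$ and $v^+=v(\xi^+)$. A partition of $[0,\xi^+]$ into segments $\Delta$ yields a chain whose cost, in either direction, is at most

$$
M\sum_\Delta|\Delta|\operatorname{osc}(\Phi',\Delta^*),\tag{2.11}
$$

where $\Delta^*$ is concentric with $\Delta$ and $2\kappa+1$ times as long. Repeating a vector costs nothing, so it suffices to use at most $\ell$ segments.

For the $\ell^p$ norm, take $\xi^+=1/(2\kappa+2)$ and $\ell$ equal segments. The segments $\Delta^*$ lie in $[-1/2,1/2]$ and have bounded overlap. Since $\Phi'$ is monotone, (2.11) is $O(1/\ell)$.

For $N_q$, extend $\nu$ symmetrically to $[-1,1]$. By (2.8), $\operatorname{osc}(\Phi',\varepsilon'\Delta)=\varepsilon\nu(\Delta)$ for $\Delta\subset[-1,1]$. Take $\xi^+=\varepsilon'2^{-j}$ with $(\kappa+1)2^{-j}\le1$, and rescale by $\varepsilon'$.

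We use the adaptive subdivision of Birman and Solomyak [19]. Starting from $[0,2^{-j}]$, bisect a segment whenever $|\Delta|\nu(\Delta^*)>\tau$. For each bisected $\Delta$, one of the $2\kappa+1$ dyadic segments $\Delta'$ that make up $\Delta^*$ satisfies $|\Delta'|\nu(\Delta')>\tau/(2\kappa+1)$. Each $\Delta'$ arises from at most $2\kappa+1$ segments $\Delta$. By Lemma 2.8(ii), the process ends with at most $M_3\tau^{-1/s}$ segments when $\tau\le1$.

For $\ell\ge M_3$, take $\tau=(M_3/\ell)^s$. Then (2.11) is at most $M\ell\tau=O(\ell^{1-s})$. For smaller $\ell$, use a single segment. □

## 3 Iterative algorithms and convergence criteria

We make the following standing assumptions.

**(H1)** $X$ is uniformly convex with a uniformly Gâteaux differentiable norm, and $\Pi_C$ is a sunny nonexpansive retraction of $X$ onto $C$.

**(H2)** The mappings $S_k:C\to C$ are nonexpansive, $f:C\to C$ is a $\delta$-contraction, and $B$ is $m$-accretive with domain in $C$. The mappings $A,A_1,A_2,F:C\to X$ and the numbers $\lambda^*,\mu_1,\mu_2>0$ are such that $\mathrm{Id}-\lambda^*A$, $\mathrm{Id}-\mu_iA_i$ and $\mathrm{Id}-F$ are nonexpansive. Moreover,

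$$
\Omega=\operatorname{Fix}G\cap(A+B)^{-1}0\cap\bigcap_k\operatorname{Fix}S_k\ne\emptyset.
$$

**(H3)** The numbers $\alpha_n,\beta_n,\gamma_n,\delta_n,t_n,\sigma_n\in[0,1]$ satisfy

$$
\alpha_n>0,\qquad\alpha_n+\beta_n+\gamma_n=1,\qquad\alpha_n\to0,\qquad\sum\alpha_n=\infty,\qquad\sigma_n/\alpha_n\to0.
$$

For some $b\in(0,1)$ we have $\delta_n\le b$ and $\rho_n:=\gamma_n(1-t_n)\le b$.

A *schedule* selects, at each step $n$, a mapping $G_n\in\{G,\mathrm{Id}\}$, a step size $\lambda_n\in[0,b\lambda^*]$, and a $W$-mapping $W_n$ generated by any finite list and any weights $\zeta_{n,j}\in[0,1]$. Starting from $x_0\in C$, the rule is

$$
\begin{cases}
y_n=\alpha_nf(y_n)+\beta_nx_n+\gamma_n\Pi_C(\mathrm{Id}-\sigma_nF)\big(t_nx_n+(1-t_n)W_nG_ny_n\big),\\
x_{n+1}=\delta_nx_n+(1-\delta_n)T_{\lambda_n}y_n.
\end{cases}\tag{3.1}
$$

The rule of [3] has $G_n=G$, $\inf\lambda_n>0$, the list $(0,\dots,n)$, and weights $\zeta_j\in(0,b]$ independent of $n$.

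Fix $\bar\lambda\in(0,b\lambda^*]$. The *constraints* are $T_{\bar\lambda},G,S_0,S_1,\dots$. Their weights at step $n$ are:

- $w_n(T_{\bar\lambda})=1$ if $\lambda_n\ge\bar\lambda$, and $0$ otherwise;
- $w_n(G)=\rho_n(1-\zeta_{n,0})$ if $G_n=G$, and $0$ otherwise;
- $w_n(S_k)$ is $\rho_n$ times the share of $S_k$ in $W_n$.

Enumerate the constraints as $P_1,P_2,\dots$, and put $\Gamma=\sum_k2^{-k}P_k$. By Lemmas 2.5 and 2.6, $\operatorname{Fix}\Gamma=\Omega$. Let $Q$ be the sunny nonexpansive retraction of $C$ onto $\Omega$. The fixed point $x^*$ of the contraction $Qf$ solves (1.2). It is the only solution, as one sees by adding the inequalities for two solutions.

**Theorem 3.1** *Assume* (H1)–(H3), *and let $X$ have exponent $s$. If $\{w_n(P)\}$ satisfies $(C_s)$ for every constraint $P$, then the sequence* (3.1) *converges strongly to $x^*$. One may take $s=q/(q-1)$ if $X$ is $q$-uniformly smooth, and $s=2$ if $X=L^p$ with $1<p<\infty$.*

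*Proof* The right side of the first equation in (3.1) is a self-mapping of $C$ in the variable $y_n$, with Lipschitz constant at most $\alpha_n\delta+\rho_n<1$. Thus the rule is well defined. Fix $\omega\in\Omega$. The exponent and condition $(C_s)$ will be used only in Step 4.

*Step 1. The orbit is bounded and close to a step without viscosity.*

From (3.1),

$$
(1-\rho_n-\alpha_n\delta)\|y_n-\omega\|\le(1-\rho_n-\alpha_n)\|x_n-\omega\|+\alpha_n\|f(\omega)-\omega\|+\sigma_n\|F\omega\|.
$$

Choose $R>\|x_0-\omega\|$ so large that the last two terms add up to at most $(1-\delta)\alpha_nR$ for all $n$. By induction, $\|x_n-\omega\|,\|y_n-\omega\|\le R$. Let $\psi$ correspond to $R$ in Lemma 2.1.

For $x\in C$, let $H_nx\in C$ be the solution of $y=(1-\rho_n)x+\rho_nW_nG_ny$. The mapping $H_n$ is nonexpansive and fixes $\Omega$. Put

$$
\tau_n=\frac{\alpha_n}{1-\rho_n}\le1,\qquad h_n=(1-\tau_n)x_n+\tau_nf(y_n).
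$$

Since $F$ is bounded on bounded sets, $y_n$ differs from $(1-\rho_n)h_n+\rho_nW_nG_ny_n$ by at most $M\sigma_n$. Consequently,

$$
\|y_n-H_nh_n\|\le M\sigma_n,\qquad\|h_n-x_n\|\le M\alpha_n.\tag{3.2}
$$

Set $\bar y_n=H_nx_n$ and $\bar x_n=\delta_nx_n+(1-\delta_n)T_{\lambda_n}\bar y_n$. Then $\|x_{n+1}-\bar x_n\|\le M\alpha_n$. Define

$$
E_n=\|x_n-\omega\|^2-\|\bar x_n-\omega\|^2+\alpha_n\ge\alpha_n.
$$

We have $\|x_n-\omega\|^2-\|x_{n+1}-\omega\|^2=E_n+O(\alpha_n)$. Hence, for every interval $I$ and every $n$,

$$
E(I)\le M(1+\alpha(I)),\qquad\|x_n-\omega\|^2-\|x_{n+1}-\omega\|^2\le ME_n.\tag{3.3}
$$

*Step 2. Each step splits into five moves controlled by $E_n$.*

Fix $n$ and put

$$
\begin{aligned}
a_0&=x_n-\omega,&a_1&=\bar y_n-\omega,&a_2&=a_1-\lambda_n(A\bar y_n-A\omega),\\
a_3&=T_{\lambda_n}\bar y_n-\omega,&a_4&=\bar x_n-\omega,&a_5&=x_{n+1}-\omega.
\end{aligned}
$$

The vector $a_0-a_1$ is a nonnegative multiple of $\bar y_n-W_nG_n\bar y_n$, so $\langle a_0-a_1,Ja_1\rangle\ge0$. Accretivity of $B$ and $-A\omega\in B\omega$ give $\langle a_2-a_3,Ja_3\rangle\ge0$; this is trivial if $\lambda_n=0$. Thus

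$$
D(a_0,a_1)\le\|a_0\|^2-\|a_1\|^2,\qquad D(a_2,a_3)\le\|a_2\|^2-\|a_3\|^2.
$$

Next, $a_2=(1-\theta)a_1+\theta a'$, where $\theta=\lambda_n/\lambda^*\le b$ and $\|a'\|\le\|a_1\|$. Also $a_4=\delta_na_0+(1-\delta_n)a_3$. Two applications of (2.3) give

$$
(1-b)D(a_1,a_2)\le\|a_1\|^2-\|a_2\|^2,\qquad(1-b)\big(\|a_0\|^2-\|a_3\|^2+D(a_3,a_4)\big)\le E_n.
$$

In particular, $\|a_0\|\ge\|a_1\|\ge\|a_2\|\ge\|a_3\|$, and all six vectors have norm at most $R$. By (2.5), $D(a_4,a_5)\le4R\|a_4-a_5\|\le M\alpha_n$. Altogether,

$$
\|a_0\|^2-\|a_1\|^2\le ME_n,\qquad D(a_j,a_{j+1})\le ME_n\quad(0\le j\le4).\tag{3.4}
$$

*Step 3. For every constraint $P$,*

$$
w_n(P)\,\psi\big(\|x_n-Px_n\|/8\big)\le ME_n.\tag{3.5}
$$

If $\lambda_n\ge\bar\lambda$, Lemma 2.6 gives

$$
\|x_n-T_{\bar\lambda}x_n\|\le2\big(\|a_0-a_3\|+\|a_0-a_1\|\big)\le8\max_{j\le2}\|a_j-a_{j+1}\|.
$$

So (3.5) for $T_{\bar\lambda}$ follows from (2.5) and (3.4).

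For the other constraints we use a Banach space version of the descent estimate in [6, Theorem 3.1]. Use the notation (2.4) for $W_n$, and put

$$
u=G_n\bar y_n,\qquad d_*=\|x_n-W_nu\|,\qquad d_j=\|S_{i_j}U_{j+1}u-u\|,\qquad d_{m+1}=0.
$$

By Lemma 2.1, the numbers $l_j=\|u-\omega\|^2-\|U_ju-\omega\|^2$ satisfy $l_j\ge\zeta_jl_{j+1}+\zeta_j(1-\zeta_j)\psi(d_j)$. Hence

$$
\|W_nu-\omega\|^2\le\|a_1\|^2-\sum_j\pi_j(1-\zeta_j)\psi(d_j).
$$

Apply Lemma 2.1 to $\bar y_n=(1-\rho_n)x_n+\rho_nW_nu$ and insert this bound. With (3.4), we obtain

$$
\rho_n(1-\rho_n)\psi(d_*)+\rho_n\sum_j\pi_j(1-\zeta_j)\psi(d_j)\le(1-\rho_n)\big(\|a_0\|^2-\|a_1\|^2\big)\le ME_n.\tag{3.6}
$$

Now $\|x_n-\bar y_n\|\le d_*$, $\|U_ju-u\|=\zeta_jd_j$, and $\|x_n-u\|\le d_*+\zeta_0d_0$. Therefore

$$
\|x_n-G_nx_n\|\le2d_*+\zeta_0d_0,\qquad\|x_n-S_{i_j}x_n\|\le2d_*+2\zeta_0d_0+d_j+\zeta_{j+1}d_{j+1}.
$$

Each right side is at most $8$ times the largest of those quantities $d_*,\zeta_0d_0,d_j,\zeta_{j+1}d_{j+1}$ that occur in it. Since $\psi(\zeta t)\le\zeta\psi(t)$ for $\zeta\in[0,1]$, inequality (3.5) follows from (3.6) and the definition of the weights.

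*Step 4. Put $g_n=\langle f(x^*)-x^*,J(x_n-x^*)\rangle$. Then*

$$
\{n:g_n>\varepsilon\}\ \text{is negligible for every }\varepsilon>0.\tag{3.7}
$$

Write $\Lambda_n=\Lambda(x_n-\omega)$. By (2.6) and (3.4), $\|\Lambda_{n+1}-\Lambda_n\|^s\le ME_n$. Hölder's inequality gives

$$
\|\Lambda_m-\Lambda_n\|^s\le M|I|^{s-1}E(I)\qquad(m,n\in I).\tag{3.8}
$$

Fix a constraint $P$ and $\eta>0$. Put $w_n=w_n(P)$ and $Z=\{n:\|x_n-Px_n\|>\eta\}$. We claim that, with $c$ independent of $I$,

$$
E(I)\ge c\min\{w(I),|I|^{1-s}\}\qquad\text{whenever }I\cap Z\ne\emptyset.\tag{3.9}
$$

If $\|x_m-Px_m\|\ge\eta/2$ throughout $I$, this follows by summing (3.5). Otherwise $I$ contains $m,n$ with $\|x_m-x_n\|\ge\eta/4$. Then $\|\Lambda_m-\Lambda_n\|$ is at least $\eta/4$ if $\Lambda=\mathrm{Id}$, and at least $\psi(\eta/4)/(4R)$ if $\Lambda=J$, by (2.5). So (3.8) gives (3.9).

Let $0<\varepsilon\le1$. Cover $(Z\cap K_i)\setminus Z_\varepsilon$ by a minimal family of intervals satisfying (2.7). By minimality, each of them meets $Z\cap K_i$, and no integer lies in three of them. Their union with $K_i$ is an interval of $\alpha$-mass at most $4$. Thus (3.9) and (3.3) yield

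$$
\alpha\big((Z\cap K_i)\setminus Z_\varepsilon\big)\le\sum_I\alpha(I)\le\frac\varepsilon c\sum_IE(I)\le M\varepsilon,
$$

with $M$ independent of $i$ and $\varepsilon$. Since $Z_\varepsilon$ is negligible and $\varepsilon$ is arbitrary, $Z$ is negligible.

For every $m$ we have $\|x_n-\Gamma x_n\|\le\max_{k\le m}\|x_n-P_kx_n\|+2^{1-m}R$. Hence $\{n:\|x_n-\Gamma x_n\|>\eta\}$ is negligible for every $\eta>0$. Lemma 2.4, with $T=\Gamma$ and $u=f(x^*)$, gives (3.7).

*Step 5. Property* (3.7) *implies $x_n\to x^*$.*

The subdifferential inequality gives

$$
\|h_n-x^*\|^2\le(1-\tau_n)^2\|x_n-x^*\|^2+2\tau_n\langle f(y_n)-x^*,J(h_n-x^*)\rangle.
$$

By (3.2), $\|y_n-x^*\|\le\|h_n-x^*\|+o(\alpha_n)$ and $h_n-x_n\to0$. The contraction property of $f$ and the uniform weak\* continuity of $J$ bound the last pairing by $\delta\|x_n-x^*\|^2+g_n+o(1)$. Also,

$$
\|x_{n+1}-x^*\|^2\le\delta_n\|x_n-x^*\|^2+(1-\delta_n)\|y_n-x^*\|^2.
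$$

With $\tilde\alpha_n=2(1-\delta)(1-\delta_n)\tau_n$, it follows that

$$
\|x_{n+1}-x^*\|^2\le(1-\tilde\alpha_n)\|x_n-x^*\|^2+\tilde\alpha_n\Big(\frac{g_n}{1-\delta}+o(1)\Big).
$$

By (H3), $c\alpha_n\le\tilde\alpha_n\le M\alpha_n$. Lemma 2.7 finishes the proof. □

We say that a schedule *dominates* $\{w_n\}\subset[0,1]$ if, for every constraint $P$, there is $c_P>0$ with $w_n(P)\ge c_Pw_n$ for all large $n$.

**Theorem 3.2** *Let $X=X_q$ with $1<q\le2$ and $s=q/(q-1)$, or let $X=\ell^p$ with $1<p<\infty$ and $s=2$. Assume* (H3) *and $\inf\rho_n>0$. Suppose that $\{w_n\}\subset[0,1]$ violates $(C_s)$. Then there are data satisfying* (H1) *and* (H2), *with linear $S_k$ and constant $f$, and a schedule dominating $w$, for which* (3.1) *does not converge to $x^*$ from any starting point.*

*Proof* Write $X=X(N)$, and fix $\varepsilon>0$ such that $Z=Z_\varepsilon$ is not negligible. Put

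$$
\theta_n=\frac{\rho_n}{2(1-\rho_n)},\qquad\kappa_n=\frac{1+\theta_n}{\theta_n(1-\delta_n)}.
$$

Both sequences are bounded. Apply Lemma 2.10 with an integer $\kappa\ge\max\{2,\sup\kappa_n\}$.

*Step 1. Choice of test functionals.*

Let $K_i'$ be the set of $n$ with $\min(Z\cap K_i)\le n<\max(Z\cap K_i)$. It is empty if $Z\cap K_i$ has fewer than two elements. We choose $N^*$-unit vectors $v_n$, for $\min(Z\cap K_i)\le n\le\max(Z\cap K_i)$, with first coordinates $\xi_n\ge0$ and with $v_n=v^+$ for $n\in Z$.

Write $c_n=\operatorname{cost}(v_n,v_{n+1})$. Put $w_n'=0$ if $v_n=v_{n+1}=v^-$, and $w_n'=w_n$ otherwise. We arrange that

$$
\sum_{n\in K_i'}(c_n+w_n')\le M\qquad\text{for all }i.\tag{3.10}
$$

Let $m<m'$ be consecutive elements of $Z\cap K_i$, and put $a=\alpha([m,m'])/\varepsilon$. By the definition of $Z$, every interval $I\subset[m,m']$ that contains $m$ or $m'$ satisfies

$$
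\min\{w(I),|I|^{1-s}\}<a.\tag{3.11}
$$

If $w([m,m'-1])\le(m'-m)^{1-s}$, put $v_n=v^+$ on $[m,m']$. By (3.11), the indices $m\le n<m'$ contribute less than $a$ to (3.10).

Otherwise, let $\ell$ and $\ell'$ be the largest integers in $[1,m'-m]$ with

$$
w([m,m+\ell-1])\le\ell^{1-s},\qquad w([m'-\ell',m'-1])\le(\ell')^{1-s}.
$$

They exist because $w_n\le1$, and both are less than $m'-m$. Apply (3.11) to $[m,m+\ell]$ and to $[m'-\ell'-1,m']$. By maximality, we get $(\ell+1)^{1-s}<a$ and $(\ell'+2)^{1-s}<a$.

If $\ell+\ell'>m'-m$, again put $v_n=v^+$ on $[m,m']$. If not, use Lemma 2.10 to pass from $v^+$ to $v^-$ in the first $\ell$ steps, stay at $v^-$, and return to $v^+$ in the last $\ell'$ steps. In both cases the contribution to (3.10) is at most $M(\ell^{1-s}+(\ell')^{1-s})\le Ma$. The numbers $a$ belonging to one block add up to at most $4/\varepsilon$, which proves (3.10).

The norm $N^*$ is strictly convex, so $\operatorname{cost}(v,v')=0$ only if $v=v'$. By compactness, for every $\eta>0$ there is $M_\eta$ with $N^*(v_n-v_{n+1})\le\eta+M_\eta c_n$. Since $\alpha_n\to0$, (3.10) gives

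$$
\sum_{n\in K_i'}\alpha_nN^*(v_n-v_{n+1})\to0.\tag{3.12}
$$

*Step 2. Choice of the data and the schedule.*

For $n\in K_i'$, put

$$
\hat v_n=v_{n+1}+\frac{v_n-v_{n+1}}{1-\delta_n},\qquad\tilde v_n=v_{n+1}+\kappa_n(v_n-v_{n+1}).
$$

Then $N^*(\hat v_n)\ge1$, $1\le N^*(\tilde v_n)\le1+c_n$, and

$$
\delta_nv_{n+1}+(1-\delta_n)\hat v_n=v_n,\qquad(1+\theta_n)\hat v_n-\theta_n\tilde v_n=v_{n+1}.\tag{3.13}
$$

Choose $\mathbf a_n\in\mathbb R^2$ with $N(\mathbf a_n)\le1$ and $\langle\mathbf a_n,\hat v_n\rangle=1$. Define

$$
L_n\mathbf x=\frac{\langle\mathbf x,\tilde v_n\rangle}{N^*(\tilde v_n)}\,\mathbf a_n.
$$

This operator has norm at most one, and $L_n^*\hat v_n=\tilde v_n/N^*(\tilde v_n)$. In particular, $N^*(L_n^*\hat v_n-\tilde v_n)\le c_n$. For $n\in K_i\setminus K_i'$, put $L_n=0$.

Let $S_0$ annihilate coordinate $0$ and keep the other coordinates. For $n\in K_i$, let $S_{n+1}$ apply $L_n$ to the pair $(x(0),x(i))$, annihilate the coordinates $1,\dots,i-1$, and keep all later ones. Then

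$$
\|S_{n+1}x\|_{(i)}\le N(x(0),x(i))\le\|x\|_{(i)}.
$$

By monotonicity of $N$, every $S_k$ has norm at most one.

Take $C=X$, $A=A_1=A_2=B=F=0$ and $f\equiv e_0$. We have $0\in\Omega$, and every $\omega\in\Omega$ satisfies $\omega(0)=0$. Thus $t\mapsto\|\omega+te_0\|$ is even, and $\langle e_0,J\omega\rangle=0$. It follows that $x^*=0$.

At step $n\in K_i$, take $G_n=G$ and $\lambda_n=\bar\lambda$. Generate $W_n$ by the list $(n+1,0,1,\dots,\min K_i)$ and the weights $(\frac12,\frac{w_n}2,\frac12,\dots,\frac12)$. Then $w_n(S_k)\ge2^{-k-5}\rho_nw_n$ once $\min K_i\ge k$. Also $w_n(G)=\rho_n/2$ and $w_n(T_{\bar\lambda})=1$. So the schedule dominates $w$.

*Step 3. The orbit does not tend to zero.*

Suppose that $x_n\to0$. Then $y_n\to0$, by the second equation in (3.1). Fix $i$, and let bold letters denote the pair of coordinates $0$ and $i$.

Let $n\in K_i'$. We have $W_n=\frac12S_{n+1}U_1+\frac12\mathrm{Id}$, where $\|U_1y_n-y_n\|\le w_n\|y_n\|$. All operators in $U_1$ preserve coordinate $i$. Hence (3.1) gives

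$$
(1+\theta_n)\mathbf y_n-\theta_nL_n\mathbf y_n=\mathbf x_n+\tau_n(\mathbf e_0-\mathbf x_n)+\theta_nL_n\mathbf u_n,
$$

where $\tau_n=\alpha_n/(1-\rho_n)$, the second coordinate of $\mathbf u_n$ is zero, and $N(\mathbf u_n)\le w_n\|y_n\|$.

If $v_n=v_{n+1}=v^-$, then $L_n^*\hat v_n=v^-$ annihilates $\mathbf u_n$. In all cases, therefore, $|\langle L_n\mathbf u_n,\hat v_n\rangle|\le w_n'\|y_n\|$. Pair the last equation with $\hat v_n$ and use both identities in (3.13). This gives

$$
\langle\mathbf x_{n+1},v_{n+1}\rangle-\langle\mathbf x_n,v_n\rangle\ge(1-\delta_n)\tau_n\langle\mathbf e_0,\hat v_n\rangle-M(\alpha_n+c_n+w_n')(\|x_n\|+\|y_n\|).
$$

The first term on the right is at least $(1-b)\alpha_n\xi_n-M\alpha_nN^*(v_n-v_{n+1})$.

Sum over $K_i'$ and let $i\to\infty$. The left side telescopes and tends to $0$. By (3.10) and (3.12), we obtain

$$
(1-b)\,\xi^+\alpha(Z\cap K_i')\le o(1).
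$$

The sets $Z\cap K_i$ and $Z\cap K_i'$ differ by at most one element. Thus $Z$ is negligible, a contradiction. □

**Corollary 3.1** *Let $1<q\le2$ and $\{w_n\}\subset[0,1]$. Assume* (H3) *and $\inf\rho_n>0$. The following are equivalent:*

(i) *$w$ satisfies $(C_{q/(q-1)})$;*

(ii) *in every uniformly convex, $q$-uniformly smooth space,* (3.1) *converges to $x^*$ for all data satisfying* (H1) *and* (H2) *and all schedules dominating $w$.*

*For each fixed space $\ell^p$, $1<p<\infty$, the corresponding statement is equivalent to $(C_2)$.*

*Proof* Combine Theorems 3.1 and 3.2 with Lemmas 2.2 and 2.9. □

**Corollary 3.2** *Assume* (H1)–(H3) *with $\alpha_n=1/(n+2)$, and let $X$ have exponent $s$. Suppose that, for each constraint $P$, there are $c>0$ and integers $\ell_n=o(n^{1/s})$ such that $\sum_{j=n}^{n+\ell_n}w_j(P)\ge c$ for all large $n$. Then $x_n\to x^*$. For the spaces and exponents of Theorem 3.2, the condition $\ell_n=o(n^{1/s})$ cannot be replaced by $\ell_n=O(n^{1/s})$.*

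*Proof* For $I=[n,n+\ell_n]$ we have $\alpha(I)|I|^{s-1}\le|I|^s/n\to0$. Thus (2.7) holds for all large $n$, and Theorem 3.1 applies.

For the last assertion, let $w$ be the indicator of $\{\lfloor j^{s/(s-1)}\rfloor:j\ge1\}$. The gaps of this set near $n$ have length comparable to $n^{1/s}$. Let $n$ be large and lie in the middle third of a gap. Every interval $I\ni n$ with $w(I)>0$ contains at least $cn^{1/s}$ integers from $[n/2,2n]$, so $\alpha(I)|I|^{s-1}$ is bounded below. Hence these $n$ lie in $Z_\varepsilon$ for a fixed small $\varepsilon$. They carry asymptotically a third of the $\alpha$-mass of each gap, and the masses of the gaps tend to zero. Thus $(C_s)$ fails, and Theorem 3.2 applies to any parameters with $\inf\rho_n>0$. □

In the schedule of [3], the inclusion acts at every step and all other constraints act together. For such schedules the geometry of the space drops out of the criterion.

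**Theorem 3.3** *Let $X\ne\{0\}$ be uniformly convex with a uniformly Gâteaux differentiable norm, and assume* (H3). *Fix a schedule that dominates $\{\rho_n\}$ and has $\lambda_n\ge\bar\lambda$ for all $n$, such as the schedule of* [3]. *Then* (3.1) *converges to $x^*$ for all data satisfying* (H1) *and* (H2) *if and only if*

$$
\lim_{m\to\infty}\sup\{\alpha(I):I\text{ is an interval},\ \min I\ge m,\ \rho(I)\le1\}=0.\tag{3.14}
$$

*Proof* *Step 1. Necessity.*

Take $C=X$, $S_k=0$ for all $k$, $A=A_1=A_2=B=F=0$, and $f\equiv u$ with $\|u\|=1$. Then $x^*=0$ and

$$
x_{n+1}-x_n=\frac{1-\delta_n}{1-\rho_n}\big(\alpha_n(u-x_n)-\rho_n\zeta_{n,0}y_n\big).
$$

If $x_n\to0$, then $y_n\to0$. Pair this identity with $Ju$ and sum over an interval $I$ with $\rho(I)\le1$. We get $\frac12(1-b)\alpha(I)\le o(1)$, uniformly as $\min I\to\infty$. This is (3.14).

*Step 2. Reduction of sufficiency.*

Assume (3.14). Let $Q_1$ be the sunny nonexpansive retraction of $C$ onto $(A+B)^{-1}0$. The mapping $QQ_1$ is nonexpansive, and its fixed point set is $\Omega$. We shall prove that

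$$
\{n:\|x_n-QQ_1z\|>\|x_n-z\|+\eta\}\ \text{is negligible for all }z\in C,\ \eta>0.\tag{3.15}
$$

Lemma 2.4 with $T=QQ_1$ then gives (3.7), and Step 5 in the proof of Theorem 3.1 gives convergence.

Fix $z$ and $\eta$, and put $z_1=Q_1z$ and $\omega=Qz_1$. We use Steps 1–3 of that proof with this $\omega$. Since every $T_{\lambda_j}$ fixes $z_1$,

$$
\|x_{j+1}-z_1\|\le\|x_j-z_1\|+\|y_j-x_j\|\le\|x_j-z_1\|+M(\rho_j+\alpha_j).\tag{3.16}
$$

Choose $\theta\in(0,1-b]$ with $M\theta\le\eta/8$. Condition (3.14) forces $\sum\rho_n=\infty$. Let $I_n$ be the shortest interval that starts at $n$ and has $\rho(I_n)\ge\theta$. Then $\rho(I_n)\le1$, so $\alpha(I_n)\to0$. By (3.16), for all large $n$,

$$
\|x_m-z_1\|\le\|x_n-z_1\|+\eta/4\qquad(m\in I_n).\tag{3.17}
$$

*Step 3. For every $\vartheta>0$, the set $Z=\{n:E(I_n)>\vartheta\}$ is negligible.*

Cover $Z\cap K_i$ by disjoint intervals $I_n$, each starting at the first element of $Z\cap K_i$ not yet covered. By (3.3), their number is at most $M/\vartheta$. Each has $\alpha$-mass tending to zero as $i\to\infty$, which proves the claim.

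*Step 4. Proof of* (3.15).

Let $n\notin Z$ be large. By (3.5), $\psi(\|x_n-T_{\bar\lambda}x_n\|/8)\le M\vartheta$. Since $E(I_n)\le(\vartheta/\theta)\rho(I_n)$, some $m\in I_n$ satisfies $0<E_m\le\vartheta\rho_m/\theta$. For each fixed constraint $P$, domination and (3.5) give

$$
\psi\big(\|x_m-Px_m\|/8\big)\le\frac{M\vartheta}{\theta c_P}
$$

once $n$ is large. Thus $\|x_n-T_{\bar\lambda}x_n\|$ and $\|x_m-\Gamma x_m\|$ are as small as we wish, provided $\vartheta$ is small and $n\notin Z$ is large. Lemma 2.4 and (3.3) then yield

$$
\|x_n-z_1\|\le\|x_n-z\|+\tfrac\eta4,\qquad\|x_m-\omega\|\le\|x_m-z_1\|+\tfrac\eta4,\qquad\|x_n-\omega\|\le\|x_m-\omega\|+\tfrac\eta4.
$$

Together with (3.17), these inequalities give $\|x_n-\omega\|\le\|x_n-z\|+\eta$. This proves (3.15). □

*Remark* 3.1 We compare these results with [3, Theorem 3.1], whose $W$-mappings are taken with $0<\zeta_j\le b<1$ as in [3, Lemma 2.1].

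(a) The hypotheses of that theorem imply (H1)–(H3). The required nonexpansiveness holds with $\lambda^*=(q\alpha/\kappa_q)^{1/(q-1)}$, in the notation of [3]; see Section 2 of that paper. Its conditions (iv) and (v) provide the bound $b$. Its condition $\liminf\rho_n>0$ implies (3.14), and it implies $(C_s)$ for every constraint, by means of one-point intervals. So the theorem is a special case of both Theorem 3.1 and Theorem 3.3.

(b) We need no conditions on successive differences of parameters, no convergence of $\lambda_n$, and no lower bounds for $\beta_n\gamma_n$ or $\delta_n$. The endpoint values of $\mu_1,\mu_2$ are allowed. For the original schedule, $q$-uniform smoothness is weakened to uniform Gâteaux differentiability, and $\liminf\rho_n>0$ is replaced by the exact condition (3.14).

(c) Theorem 3.1 allows a single constraint to be used at each step. For example, with $\inf\rho_n>0$, use only $P_{k+1}$ when $2^k$ is the largest power of $2$ dividing $n+1$.

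*Remark* 3.2 The necessity in Theorem 3.2 concerns the worst schedule with given lower bounds, and the construction uses infinitely many operators. A particular schedule may converge under a weaker condition. For example, let $\alpha_n=1/(n+2)$, and let $\rho_n$ equal $1/2$ at the steps $n_1<n_2<\cdots$ and $0$ elsewhere. By Theorem 3.3, the schedule of [3] converges for all data exactly when $n_{j+1}/n_j\to1$. Thus the original order tolerates waiting times $o(n)$. For arbitrary orders the threshold is $\sqrt n$ in every $\ell^p$, $1<p<\infty$, and $n^{1-1/q}$ over the class of uniformly convex, $q$-uniformly smooth spaces.
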